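# Games of Infinite Borel Rank via Polymorphic HFL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymorphism comes in a predicative and an impredicative form. Both are common in functional languages, whereas the higher-order fixpoint logic used to verify functional programs is simply typed. We determine what each form adds to that logic, taken with integer quantifiers, conditionals and computable arithmetic. Predicative types have ordinal orders below $\omega^2$, and we prove that formulas of order at most $\alpha$ define exactly the winning regions of games whose payoffs are Boolean combinations of lightface $\Sigma^0_{\alpha+1}$ sets. The correspondence also matches fixpoint priorities with levels of the difference hierarchy. In particular, ML-style polymorphic recursion corresponds to rank $\omega+1$ and cannot be compiled away. Impredicative formulas, interpreted by their call-sequence games, define exactly the $\Sigma^1_2$ sets, and all their games are determined if and only if $0^\#$ exists.

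## 1 Introduction

Fixpoint logics and infinite games are two standard ways to express verification problems. At first order their relationship is well understood. Bradfield [2] proved that arithmetic with least and greatest fixpoints defines the winning regions of games whose payoffs are Boolean combinations of $\Sigma^0_2$ sets. Kobayashi, Tsukada and Watanabe [14] reduced the verification of simply typed programs to $\mathrm{HFL}_{\mathbf Z}$, the extension of higher-order fixpoint logic [27] with integers. They closed by raising the concern that the resulting logical problems might be harder than the original ones, which Tsukada [26] later confirmed.

In the present paper, we ask how this hardness depends on the type system. A translation that turns programs into formulas turns polymorphic programs into polymorphic formulas. Polymorphism does not make a programming language compute more functions, so one might expect it to be equally harmless in the logic. We show that it is not, and measure its effect exactly.

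The idea is as follows. A predicate of type $a$ that additionally receives an exception handler has type $L(a)=(\mathtt{int}\to a)\to a$. Invoking the handler abandons some recursive calls, which then have no bearing on the fixpoints. A formula can thus guess a fact about the future of a play and retract the guess later. One handler gains one level of the Borel hierarchy. With polymorphic recursion, a predicate at type $a$ can call itself at type $L(a)$, and so *install infinitely many levels of handlers using finitely many equations*. This whole tower can be packaged in one polymorphic type, on which the construction starts again.

We obtain the following classification. Each row states that the formulas define exactly the winning regions of the corresponding games. The logic has integer quantifiers, conditionals at all types and computable primitives. All pointclasses are lightface.

| Type discipline | Payoff sets |
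|---|---|
| prenex types with polymorphic recursion | Boolean combinations of $\Sigma^0_{\omega+1}$ |
| predicative types of order $\le\alpha$, for $1\le\alpha<\omega^2$ | Boolean combinations of $\Sigma^0_{\alpha+1}$ |
| all predicative (finitely stratified) types | Borel sets of rank below $\omega^2$ |
| System F, under the game semantics | $\Pi^1_1$ |

Finite $\alpha$ is the simply typed case, which our proofs cover along the way. Our subject is what lies above it. The classification has three consequences.

1. Validity with polymorphic recursion has no many-one reduction to simply typed validity, even with unbounded order and alternation.
2. Every further order, universe level or priority strictly increases the expressive power of the predicative logic.
3. Under the game semantics, the impredicative logic is not closed under negation, and the determinacy of its games is a large cardinal hypothesis.

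Section 2 introduces the logic, and Section 3 explains the constructions informally. Section 4 defines the games and states the main theorem. Sections 5 and 6 give its two directions, and Section 7 treats System F. Section 8 discusses related work, and Section 9 concludes. Full proofs, in ZFC, are in the appendices.

## 2 (Polymorphic) HFL

### 2.1 Syntax

We use Leivant's stratified types [15], in which every type variable $a^i$ has a level $i\in\mathbb N$:
$$\tau::=\bullet\mid a^i\mid \mathtt{int}\to\tau\mid\tau\to\tau\mid\forall a^i.\tau .$$
The level of $\bullet$ is $0$, and that of an arrow type is the largest level of its components. The level of $\forall a^i.\tau$ is the maximum of $i+1$ and the level of $\tau$. Formulas are given by
$$\begin{aligned}\varphi::={}&P(\tilde e)\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\exists m.\varphi\mid\forall m.\varphi\\ \mid{}&\mathbf{if}\ P(\tilde e)\ \mathbf{then}\ \varphi\ \mathbf{else}\ \varphi\mid\lambda y.\varphi\mid\Lambda a^i.\varphi\mid Y\,t_1\cdots t_r .\end{aligned}$$
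Here $P$ is a decidable predicate, $m$ is an integer variable, and integer expressions $e$ are built with total computable functions. The head $Y$ is a variable or a predicate name. Each argument $t_j$ is a formula, an integer expression or a type. Formulas are thus in normal form, and we write $\beta$-redexes only as abbreviations. We omit modal operators, as do the formulas that [14] produces for temporal properties.

The first line builds formulas of type $\bullet$, and a conditional may have any type. The other typing rules are those of System F, subject to *predicativity*: $a^i$ may be instantiated only by a type of level at most $i$. Predicativity is assumed until Section 7.

A *hierarchical equation system* (HES) is a finite set of equations $X=_p\varphi_X$. Each name $X$ has a closed type and a priority $p\in\mathbb N$. Its body has the same type and is closed apart from predicate names. One name, $\mathit{Main}$, has type $\mathtt{int}\to\bullet$. We write $X\,\tilde y=_p\varphi$ for $X=_p\lambda\tilde y.\varphi$, and likewise for type parameters.

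An HES is *prenex* if every name has a type $\forall a_1^0\cdots\forall a_r^0.\tau$ with $\tau$ quantifier-free. This is ML typing with polymorphic recursion [21].

**Definition 1 (Order).** The order of a type is the ordinal given by
$$\begin{gathered}\mathrm{ord}(\bullet)=\mathrm{ord}(a^i)=1,\qquad \mathrm{ord}(\mathtt{int}\to\tau)=\mathrm{ord}(\tau),\\ \mathrm{ord}(\tau\to\tau')=\max(\mathrm{ord}(\tau)+1,\mathrm{ord}(\tau')),\qquad \mathrm{ord}(\forall a^i.\tau)=\max(\omega\cdot(i+1),\mathrm{ord}(\tau)).\end{gathered}$$
The order of an HES is the largest order of the types of its names.

*Example 1.* The type $\mathtt{int}\to\bullet$ has order $1$, as in [14]; unlike [14], we give $\bullet$ order $1$ too. A prenex HES has order at most $\omega$. The type $(\forall a^0.a\to a)\to\bullet$ has order $\omega+1$.

### 2.2 Semantics

Every closed type denotes a complete lattice, with joins and meets computed pointwise:

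- $D_\bullet=\{\mathbf{false}<\mathbf{true}\}$ and $D_{\mathtt{int}\to\tau}=(D_\tau)^{\mathbf Z}$.
- $D_{\tau\to\tau'}$ consists of the monotone maps from $D_\tau$ to $D_{\tau'}$.
- $D_{\forall a^i.\tau}=\prod_{\tau'}D_{\tau[\tau'/a^i]}$, where $\tau'$ ranges over closed types of level at most $i$.

This recursion is well founded, because instantiation replaces one quantifier by finitely many quantifiers of lower level. Formulas are interpreted in the usual way.

The *solution* of an HES is the usual nested fixpoint. Equations of the same priority are solved simultaneously, and higher priorities are outermost. Even priorities denote greatest fixpoints, and odd ones least fixpoints. The HES *defines* the set of $z\in\mathbf Z$ for which $\mathit{Main}\,z$ is true.

A *spine* for a closed type $\tau$ is a list of arguments that takes $\tau$ to $\bullet$. We use the word for lists of terms and for lists of semantic values.

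**Lemma 1.** *Every formula argument in a spine for $\tau$ has a type of order less than $\mathrm{ord}(\tau)$.*

The next lemma is the signature technique of Streett and Emerson [25]. Both lemmas are proved in Appendix A.

**Lemma 2.** *For every HES there are valuations $\theta_s$ of its names, indexed by "signatures" $s$, and relations $\rhd_p$ between signatures, such that:*

- *(a) the solution is $\theta_s$ for some $s$;*
- *(b) if $X$ has priority $p$ and $\theta_s(X)\,E$ is true for a spine $E$, then $[\![\varphi_X]\!]_{\theta_{s'}}E$ is true for some $s'$ with $s\rhd_p s'$;*
- *(c) if $s_0\rhd_{p_1}s_1\rhd_{p_2}\cdots$, then $\limsup p_n$ is even.*

*The same holds, for another family of valuations and relations, with "false" and "odd" in place of "true" and "even".*

## 3 Warming Up

We code finite sequences $u,v\in\mathbf Z^*$ bijectively by integers and call them *positions*. One move of a game is described by
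$$G_0=\lambda u\,\kappa.\ \mathbf{if}\ |u|\text{ is even}\ \mathbf{then}\ \exists m.\kappa\,(um)\ \mathbf{else}\ \forall m.\kappa\,(um).$$
It has type $\mathit{Gen}(\bullet)$, where $\mathit{Gen}(a)=\mathtt{int}\to(\mathtt{int}\to a)\to a$. A term of such a type is a *generator*: it takes a position and hands a later position to a continuation.

Suppose that positions have computable weights $w(v)\in\mathbb N$, and that the first player wants the weights to tend to infinity. This $\Pi^0_3$ objective is expressed by $Z\,0\,(\lambda v.\mathbf{false})\,\epsilon$, where
$$\begin{aligned}U\,n\,h\,v&=_2 Z\,n\,h\,v\\ Z\,n\,h\,v&=_1\mathbf{if}\ w(v)<n\ \mathbf{then}\ h\,v\ \mathbf{else\ if}\ w(v)=n\ \mathbf{then}\ G_0\,v\,(Z\,n\,h)\ \mathbf{else}\ U\,(n+1)\,(Z\,n\,h)\,v .\end{aligned}$$
A call $U\,n$ guesses that the weight will never again fall below $n$, and the handler $h$ retracts the guess. Infinitely many calls of $U$ survive exactly when the weights tend to infinity.

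Handler management can be separated from the objective. This gives an operation $\mathit{Lift}$ from $\mathit{Gen}(a)$ to $\mathit{Gen}(L(a))$. The positions that survive under the lifted generator will compute the Turing jump of those that survive under the original one. A simply typed formula has only finitely many types at its disposal. In contrast, consider an equation of the shape
$$F\ a\ u\ g=g\ u\ (\lambda v.\ F\ L(a)\ v\ (\mathit{Lift}\ g)\ \mathit{Bot}),$$
where $\mathit{Bot}$ is a handler that is never invoked. It applies $\mathit{Lift}$ once more in every recursive call, and its surviving positions will compute the $\omega$-th jump of the play. Section 6 makes this precise.

## 4 Target Games

We use the lightface Borel hierarchy on $\mathbf Z\times\mathbf Z^\omega$. The class $\Pi^0_0$ consists of the decidable sets. For $\alpha\ge1$, the class $\Sigma^0_\alpha$ consists of the effective unions of sets from the classes $\Pi^0_\xi$ with $\xi<\alpha$, and $\Pi^0_\alpha$ consists of their complements. Write $x^{(\beta)}$ for the $\beta$-th Turing jump of $x$. We use the standard fact that the $\Sigma^0_{1+\beta}$ predicates of $x$ are the $\Sigma^0_1$ predicates of $x^{(\beta)}$ [6, Proposition 2.3]. Consequently, the $\Pi^0_{1+\beta+1}$ predicates of $x$ are the $\Pi^0_2$ predicates of $x^{(\beta)}$.

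Throughout, $I$ is a finite interval of natural numbers with at least two elements.

**Definition 2.** An *$(\alpha,I)$-game* is a map $\pi:\mathbf Z\times\mathbf Z^\omega\to I$ such that every set $\{(z,x)\mid\pi(z,x)\ge p\}$ is $\Pi^0_{\alpha+1}$. On input $z$, Proponent and Opponent alternately choose integers, producing a play $x$. Proponent moves first, and wins if $\pi(z,x)$ is even. The *winning region* is the set of inputs for which Proponent has a winning strategy. We write $\mathcal G(\alpha,I)$ for the class of these regions.

The payoff sets for $I=\{1,2\}$ are the $\Pi^0_{\alpha+1}$ sets, and those for $I=\{0,1\}$ are the $\Sigma^0_{\alpha+1}$ sets. Larger intervals give the finite levels of the difference hierarchy, which exhaust the Boolean combinations.

**Theorem 1.** *Let $1\le\alpha<\omega^2$. A set of integers is defined by a predicative HES of order at most $\alpha$ with priorities in $I$ if and only if it belongs to $\mathcal G(\alpha,I)$. Prenex HESs with priorities in $I$ define exactly the sets in $\mathcal G(\omega,I)$.*

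Theorem 1 combines Theorems 3 and 4 below.

**Corollary 1.** *Let $1\le\alpha<\alpha'<\omega^2$.*

- *(a) $\mathcal G(\alpha,I)\subsetneq\mathcal G(\alpha,I')$ whenever $I\subsetneq I'$.*
- *(b) $\bigcup_I\mathcal G(\alpha,I)\subsetneq\mathcal G(\alpha',\{1,2\})$.*
- *(c) Some prenex HES with two priorities defines a set that is not many-one reducible to the validity problem of simply typed HESs.*

See Appendix C.4 for the proof.

## 5 Call Sequences

We first extend the call-sequence analysis of [14] to two players and to polymorphic types.

### 5.1 The call-sequence game

A *configuration* $(\varphi,E)$ consists of a formula and a spine made of variables, numerals and closed types. A store associates a formula with each free variable. On input $z$, the game starts from $(\varphi_{\mathit{Main}},z)$.

The *local steps* are as follows. An abstraction consumes the first entry of $E$ by substitution, and a conditional selects its branch. Proponent resolves $\vee$ and $\exists$, and Opponent resolves $\wedge$ and $\forall$. An atom $P(\tilde e)$ ends the play.

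At $(Y\,t_1\cdots t_r,E)$ the game makes a *jump*. Every formula entry of the spine $t_1\cdots t_rE$, including a variable, is stored under a fresh variable and replaced by it. Integer expressions are evaluated. If $E'$ is the resulting spine, the game continues from $(\psi,E')$, where $\psi$ is the body of the name $Y$ or the formula stored under the variable $Y$.

Jumps divide a play into *frames* $0,1,2,\dots$. Each frame is finite, because local steps shrink the formula. The variables created by a jump *belong* to the frame that it opens. Frames form a tree:

- Frame $0$ is the root, and is a *call* of $\mathit{Main}$.
- If frame $n$ is opened by a jump to a name $X$, it is a *call* of $X$, and its parent is $n-1$.
- If frame $n$ is opened by a jump to a variable belonging to frame $n'$, then $n$ *points to* $n'$. Its parent is $n'-1$, the frame that supplied the stored formula.

**Definition 3.** An *infinite call sequence* is a branch of this tree containing infinitely many calls. It is *even* or *odd* according to the limit superior of the priorities of those calls. Proponent wins a finite play if its last atom is true. Proponent wins an infinite play if all its infinite call sequences are even.

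If variables are replaced by their stored formulas, a play becomes a head reduction sequence. The nearest call among the proper ancestors of a call of $X$ is the one whose body supplied that occurrence of $X$. This is the recursive call relation of [14].

**Lemma 3.** *If $\mathit{Main}\,z$ is true, Proponent can ensure that finite plays end in a true atom and that all infinite call sequences are even. If it is false, Opponent can ensure that finite plays end in a false atom and that all infinite call sequences are odd.*

### 5.2 From call sequences to Borel payoffs

Let $o(n)$ be the largest order of the types of the variables belonging to frame $n$, or $0$ if there are none. By Lemma 1, if $n$ points to $n'$ then $o(n)<o(n')$. Moreover, $o(n)<\alpha$ for every frame of an HES of order at most $\alpha$. We can therefore define, by recursion on $o(n)$:

> A frame is *live* if no live frame points to it.

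In an infinite play, put $b_0=0$. Let $b_{i+1}=b_i+1$ if that frame is live. Otherwise let $b_{i+1}$ be the least live frame pointing to $b_i+1$.

**Lemma 4.** *The frames $b_0,b_1,\dots$ form an infinite call sequence.*

Lemmas 3 and 4 immediately give the following.

**Theorem 2.** *The call-sequence game of a predicative HES is determined, and Proponent wins it if and only if $\mathit{Main}\,z$ is true.*

Liveness of a frame with $o(n)=\xi$ is a $\Pi^0_\xi$ condition on the play. Being one of the $b_i$ is therefore a $\Sigma^0_\alpha$ condition, even when $\alpha$ is a limit. This yields the upper bound.

**Theorem 3.** *From a predicative HES of order at most $\alpha$ with priorities in $I$, one can effectively construct an $(\alpha,I)$-game whose winning region is the set that the HES defines.*

The proofs are given in Appendix B.

## 6 Borel Games

For the converse, we first describe which positions should survive, and then construct generators that realize this description. In this section, $\delta=\omega\cdot i$ for some $i\in\mathbb N$, and $j$ is finite.

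### 6.1 True stages

We use a variant of the true-stage construction [6, 17, 20], arranged to fit the types of our generators. Fix a computable map $\mathrm{en}$ from nonempty integer sequences to $\mathbb N$ such that, for every $y\in\mathbf Z^\omega$, the values $\mathrm{en}(y{\upharpoonright}1),\mathrm{en}(y{\upharpoonright}2),\dots$ enumerate the jump $y'$ without repetition. Appendix C.1 gives such a map.

**Definition 4.** For $\gamma<\omega^2$ and a finite or infinite sequence $u$, we define a set $C_\gamma(u)$ of finite prefixes of $u$, listed by length.

- $C_0(u)$ consists of all finite prefixes of $u$.
- For $\gamma=\delta+j$, let the weight $\mathrm{wt}_\gamma(v)$ be $|C_\gamma(v)|-j-3$ if $|C_\gamma(v)|\le j+2$, and $\mathrm{en}(C_\gamma(v))$ otherwise. Then $C_{\gamma+1}(u)$ consists of the elements of $C_\gamma(u)$ whose weight is less than that of every later element.
- $C_{\delta+\omega}(u)=\bigcap_jC_{\delta+j}(u)$.

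For finite $v\neq\epsilon$, let $\mathrm{pr}_\gamma(v)$ be the last element of $C_\gamma(v)$ before $v$.

The negative weights protect the first $j+2$ elements. This will allow a level of handlers to be installed after the play has begun.

**Lemma 5.**

- *(a) $C_\gamma(u)$ contains $\epsilon$, and contains $u$ if $u$ is finite. For $v\in C_\gamma(u)$, the list $C_\gamma(v)$ is the initial segment of $C_\gamma(u)$ ending at $v$. It is computable from $\gamma$ and $v$.*
- *(b) $C_{\delta+\omega}(u)$ contains the first $j+2$ elements of $C_{\delta+j}(u)$, or all of them if there are fewer.*
- *(c) $\mathrm{pr}_{\gamma+1}(v)\in C_{\gamma+1}(\mathrm{pr}_\gamma(v))$.*
- *(d) For infinite $x$, the list $C_\gamma(x)$ is infinite and uniformly computes $x^{(\gamma)}$.*
- *(e) For every $(1+\beta,I)$-game $\pi$ there is a computable $c:\mathbf Z\times\mathbf Z^*\to I$ such that $\pi(z,x)=\limsup_{v\in C_\beta(x)}c(z,v)$.*

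### 6.2 From Borel games to HESs

For $\delta=\omega\cdot i$, define types
$$O_0=\bullet,\qquad O_{\gamma+1}=L(O_\gamma),\qquad O_{\delta+\omega}=\forall a^i.\,\mathit{Gen}(a^i)\to a^i .$$
Then $\mathrm{ord}(O_\gamma)=1+\gamma$, and $O_{\delta+j}$ has level $i$.

Let $\ell=\min I$. For each $\delta$ we use two auxiliary predicates, polymorphic in $a=a^i$:
$$\begin{aligned}H_\delta\ a\ j\ u\ \kappa\ h\ v&=_\ell\mathbf{if}\ u=\mathrm{pr}_{\delta+j+1}(v)\ \mathbf{then}\ \kappa\,v\,(H_\delta\,a\,j\,u\,\kappa\,h)\ \mathbf{else}\ h\,v\\ \mathit{Bot}_\delta\ a\ v&=_\ell\mathit{Bot}_\delta\ a\ v .\end{aligned}$$
Here $\kappa:\mathtt{int}\to L(a)$ and $h:\mathtt{int}\to a$, and both right-hand sides have type $a$. The test is false if $j<0$ or $v=\epsilon$. We drop the subscript and type argument of $\mathit{Bot}$.

**Definition 5 (Generators).** The terms $G_\gamma:\mathit{Gen}(O_\gamma)$ are the following abbreviations, starting from $G_0$ of Section 3:
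$$\begin{aligned}\mathit{Lift}_\delta(a,j,g)&=\lambda u\,\kappa\,h.\ g\,u\,(H_\delta\,a\,j\,u\,\kappa\,h)\\ G_{\delta+j+1}&=\mathit{Lift}_\delta(O_{\delta+j},\,j,\,G_{\delta+j})\\ G_{\delta+\omega}&=\lambda u\,\kappa.\,\Lambda a.\,\lambda g.\ g\,u\,\bigl(\lambda v.\ \kappa\ v\ L(a)\ \mathit{Lift}_\delta(a,\,|C_{\delta+\omega}(u)|-1,\,g)\ \mathit{Bot}\bigr).\end{aligned}$$
Their *initial spines* are $S_0=()$, $S_{\gamma+1}=(\mathit{Bot},S_\gamma)$ and $S_{\delta+\omega}=(O_\delta,G_\delta,S_\delta)$.

The limit generator keeps the current finite tower in its spine. It advances the play with that tower, and passes on a tower one level higher. As it is itself a generator at a fixed type, it can be lifted in turn.

The key lemma says that $G_\beta$ makes one move and then resumes the continuation that was supplied at the $\beta$-predecessor of the new position. Write $Q_u$ for $\exists$ if $|u|$ is even, and for $\forall$ otherwise.

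**Lemma 6.** *Let $\beta<\omega^2$. To every family $(\kappa_u)_{u\in\mathbf Z^*}$ in $D_{\mathtt{int}\to O_\beta}$ one can assign spines $E_u$ for $O_\beta$ such that $E_\epsilon$ is the value of $S_\beta$, each $E_u$ depends only on the $\kappa_{u'}$ for proper prefixes $u'$ of $u$, and*
$$G_\beta\ u\ \kappa_u\ E_u\;=\;Q_um.\ \kappa_{\mathrm{pr}_\beta(um)}\ (um)\ E_{um}.$$

**Definition 6.** Given a $(1+\beta,I)$-game $\pi$, take $c$ from Lemma 5(e). The HES $\Phi_\pi$ consists of the auxiliary equations that it needs, together with
$$F_p\,z\,u=_pG_\beta\,u\,(K\,z)\quad(p\in I),\qquad K\,z\,v=_\ell F_{c(z,v)}\,z\,v,\qquad \mathit{Main}\,z=_\ell K\,z\,\epsilon\,S_\beta .$$
The body of $K$ is a finite case distinction.

*Example 2.* For $\beta=\omega$, the name $F_p$ has type $\mathtt{int}\to\mathtt{int}\to\forall a^0.\mathit{Gen}(a^0)\to a^0$. After the quantifier is moved to the front, its equation has the shape shown in Section 3.

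**Theorem 4.** *Let $\pi$ be an $(\alpha,I)$-game, where $\alpha=1+\beta<\omega^2$. Proponent wins on input $z$ if $\mathit{Main}\,z$ is true in $\Phi_\pi$, and Opponent wins otherwise. Moreover, $\Phi_\pi$ is equivalent to an HES of order at most $\alpha$ with priorities in $I$, which is prenex if $\alpha=\omega$.*

The proofs are given in Appendix C. They do not assume Borel determinacy.

## 7 Impredicative Polymorphism

We now erase levels and allow every instantiation, obtaining *System F HESs*. The recursion of Section 2.2 is no longer well founded, and Reynolds' theorem [23] is an obstacle to a set-theoretic replacement. Definition 3 still makes sense, however. We say that such an HES *defines* the set of inputs on which Proponent wins its call-sequence game. By Theorem 2, this agrees with the fixpoint semantics on predicative HESs.

Impredicativity allows a program to keep many suspended computations and resume any of them. Let
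$$R(b)=\mathtt{int}\to(b\to\bullet)\to\bullet,\qquad T=\forall b.(R(b)\to b)\to b .$$
We use the standard constructor and destructor for this encoding of an inductive type (cf. [10]):
$$\begin{aligned}\mathit{In}\,s&=_0\Lambda b.\lambda f.\ f\,(\lambda m\,k.\ s\,m\,(\lambda t.\,k\,(t\,b\,f)))\\ \mathit{Out}\,t&=_0t\ R(T)\ f_0,\qquad\text{where } f_0=\lambda s\,m\,k.\ s\,m\,(\lambda s'.\,k\,(\mathit{In}\,s')).\end{aligned}$$
For a computable $r:\mathbf Z\times\mathbf Z^*\to\{0,1\}$, add the equations
$$\begin{aligned}N\,m\,k&=_0\mathbf{if}\ m=0\ \mathbf{then}\ k\,(\mathit{In}\,N)\ \mathbf{else}\ N'\,k\\ N'\,k&=_1k\,(\mathit{In}\,N)\\ \mathit{Run}\,z\,u\,q&=_0G_0\,u\,\Bigl(\lambda v.\ q\ \lfloor|v|/2\rfloor\ r(z,v)\ \bigl(\lambda t.\ \mathit{Run}\,z\,v\,(\lambda n.\,\mathbf{if}\ n=|v|\ \mathbf{then}\ \mathit{Out}\,t\ \mathbf{else}\ q\,n)\bigr)\Bigr)\\ \mathit{Main}\,z&=_0\mathit{Run}\,z\,\epsilon\,(\lambda n.N).\end{aligned}$$
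The table $q:\mathtt{int}\to R(T)$ holds suspended occurrences of $N$, and round $n$ resumes the one from round $\lfloor n/2\rfloor$. A single play thus contains a call sequence for every branch of the binary tree. Requiring all of them to be even quantifies universally over reals.

**Theorem 5.** *For System F HESs under the game semantics:*

- *(a) every call-sequence game has a $\Pi^1_1$ payoff, and every game with a $\Pi^1_1$ payoff is, up to forced steps, the call-sequence game of an HES with priorities in $\{0,1\}$;*
- *(b) the definable sets are exactly the $\Sigma^1_2$ sets, and hence are not closed under complement;*
- *(c) all call-sequence games are determined if and only if $0^\#$ exists.*

See Appendix D for the proof. When $r$ is constantly $1$, every play has both an even and an odd infinite call sequence. Hence no assignment of truth values to System F HESs can satisfy Lemma 3.

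## 8 Related Work

Call sequences come from Kobayashi, Tsukada and Watanabe [14], who proved that they characterize the formulas obtained from simply typed programs. Two-player games for simply typed HFL were studied by Bruse [4] and Tsukada [26]. Tsukada also showed that higher-order fixpoint arithmetic is strictly harder than its first-order fragment. Theorem 2 extends the game characterization to predicative polymorphism. Our frames are a form of Ong's traversals [22], and the analysis of their pointers follows the ideas of Coquand's interaction sequences [5]. We use that analysis to obtain a sharp Borel rank.

The case $\alpha=1$ of Theorem 1 is Bradfield's theorem [2]. Bradfield, Duparc and Quickert [3] reached $\Delta^0_3$ payoffs by transfinite nesting of first-order fixpoints, and Jutla [13] recently gave explicit formulas for those games. Hachtman [11] and Welch [28] relate $\Sigma^0_3$ games to monotone induction and to infinite-time computation, respectively. Theorem 1 reaches infinite ranks with finite formulas.

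That stacks raise Borel complexity is known from Löding, Madhusudan and Serre [16] and from Serre [24], who obtained winning conditions of arbitrarily high finite rank. Section 6.1 is an adaptation of known machinery. Its successor step uses Dekker's nondeficiency stages [8], and its limit step follows the idea of Marcone and Montalbán [17]. General forms are due to Ash [1], Debs and Saint Raymond [7], and Montalbán [20]; see also [6]. Our contribution here is Lemma 6, which realizes that machinery by finite polymorphic terms.

Theorem 4 incidentally gives another proof of Martin's determinacy theorem [19] at these ranks. Such determinacy is known to need infinitely many iterations of the power set [9]. In our proof they appear in the domain of a polymorphic type.

## 9 Conclusion

We have classified higher-order fixpoint logic with integers under prenex, finitely stratified and impredicative polymorphism. In the predicative case, the order of the types determines the Borel rank, and the priorities determine the level of the difference hierarchy. Under the game semantics, System F leaves the Borel hierarchy and reaches the coanalytic games. For verification, Corollary 1 shows that a solver for the full polymorphic logic cannot be obtained by a sound and complete translation into simply typed formulas. We leave open which ranks correspond to predicative systems with universe polymorphism or dependent types.

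## References

1. C. J. Ash. Recursive labelling systems and stability of recursive structures in hyperarithmetical degrees. *Trans. AMS* 298, 1986.
2. J. Bradfield. Fixpoints, games and the difference hierarchy. *RAIRO Theor. Inform. Appl.* 37, 2003.
3. J. Bradfield, J. Duparc, S. Quickert. Transfinite extension of the mu-calculus. CSL 2005.
4. F. Bruse. Alternation is strict for higher-order modal fixpoint logic. GandALF 2016.
5. T. Coquand. A semantics of evidence for classical arithmetic. *J. Symb. Logic* 60, 1995.
6. A. Day, N. Greenberg, M. Harrison-Trainor, D. Turetsky. Iterated priority arguments in descriptive set theory. arXiv:2211.07958.
7. G. Debs, J. Saint Raymond. Borel liftings of Borel sets: some decidable and undecidable statements. *Mem. AMS* 187, 2007.
8. J. C. E. Dekker. A theorem on hypersimple sets. *Proc. AMS* 5, 1954.
9. H. Friedman. Higher set theory and mathematical practice. *Ann. Math. Logic* 2, 1971.
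10. J.-Y. Girard, Y. Lafont, P. Taylor. *Proofs and Types*. Cambridge University Press, 1989.
11. S. Hachtman. $\Sigma^0_3$ determinacy and $\Pi^1_2$ monotone induction. arXiv:1509.02446.
12. L. Harrington. Analytic determinacy and $0^\#$. *J. Symb. Logic* 43, 1978.
13. C. S. Jutla. Extremal fixed points for Rabin, Streett, and $\Delta^0_3$ games. arXiv:2612.41637.
14. N. Kobayashi, T. Tsukada, K. Watanabe. Higher-order program verification via HFL model checking. ESOP 2018; arXiv:1710.08614.
15. D. Leivant. Finitely stratified polymorphism. *Inf. Comput.* 93, 1991.
16. C. Löding, P. Madhusudan, O. Serre. Visibly pushdown games. FSTTCS 2004.
17. A. Marcone, A. Montalbán. The Veblen functions for computability theorists. *J. Symb. Logic* 76, 2011.
18. D. A. Martin. Measurable cardinals and analytic games. *Fund. Math.* 66, 1970.
19. D. A. Martin. Borel determinacy. *Ann. Math.* 102, 1975.
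20. A. Montalbán. Priority arguments via true stages. *J. Symb. Logic* 79, 2014.
21. A. Mycroft. Polymorphic type schemes and recursive definitions. International Symposium on Programming, 1984.
22. C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. LICS 2006.
23. J. C. Reynolds. Polymorphism is not set-theoretic. Semantics of Data Types, 1984.
24. O. Serre. Games with winning conditions of high Borel complexity. *Theor. Comput. Sci.* 350, 2006.
25. R. S. Streett, E. A. Emerson. An automata theoretic decision procedure for the propositional mu-calculus. *Inf. Comput.* 81, 1989.
26. T. Tsukada. On computability of logical approaches to branching-time property verification of programs. LICS 2020.
27. M. Viswanathan, R. Viswanathan. A higher order modal fixed point logic. CONCUR 2004.
28. P. D. Welch. Higher type ITTM-recursion and determinacy of infinite games. arXiv:2606.24640.

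# Appendix

## A Proofs for Section 2

*Proof of Lemma 1.* The argument type of an arrow has smaller order than the arrow, and its result type has no larger order. It remains to show that instantiation does not raise the order. A closed type $\tau'$ of level at most $i$ has order below $\omega\cdot(i+1)$. If $\tau$ has $n$ arrows, induction on $\tau$ gives
$$\mathrm{ord}(\tau[\tau'/a^i])\le\max(\mathrm{ord}(\tau),\ \mathrm{ord}(\tau')+n)\le\mathrm{ord}(\forall a^i.\tau).\qquad\square$$

*Proof of Lemma 2.* Fix values for the names of priority above $p$. Given values $y$ for the names of priority $p$, solve the equations of lower priority and then evaluate the bodies of priority $p$. This defines a monotone map $\Gamma_p$. The solution of the HES is obtained by taking the appropriate fixpoint of each $\Gamma_p$, from the highest priority downwards. Write $y^\xi=\bigsqcup_{\eta<\xi}\Gamma_p(y^\eta)$ for the approximants of the least fixpoint. Choose an ordinal $\zeta$ by which all these iterations have converged, whatever values were fixed.

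A signature $s$ assigns an ordinal $s(p)\le\zeta$ to each priority. Define $\theta_s$ from the highest priority downwards, using the greatest fixpoint of $\Gamma_p$ for even $p$ and $y^{s(p)}$ for odd $p$. Let $s\rhd_ps'$ mean that $s'(q)=s(q)$ for all $q>p$, and that $s'(p)<s(p)$ if $p$ is odd.

(a) Take the constant signature $\zeta$.

(b) Put $s'(q)=s(q)$ for $q>p$ and $s'(q)=\zeta$ for $q<p$. For even $p$, put $s'(p)=s(p)$ and use the fixpoint equation. For odd $p$, joins are pointwise, so $\Gamma_p(y^\eta)(X)\,E$ is true for some $\eta<s(p)$. Put $s'(p)=\eta$.

(c) If $p=\limsup p_n$ were odd, then $s_n(p)$ would eventually be nonincreasing and would decrease infinitely often.

Reversing all the lattice orders gives the dual statement. $\square$

## B Proofs for Section 5

*Proof of Lemma 3.* Suppose that $\mathit{Main}\,z$ is true. Proponent attaches a signature $s_n$ to each frame $n$ and a semantic value to each stored variable. A variable belonging to frame $n$ gets the value of its stored formula under $\theta_{s_{n-1}}$. The invariant is that every configuration of frame $n$ is true under $\theta_{s_n}$.

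Lemma 2(a,b) supplies $s_0$. Local steps preserve truth, provided that Proponent chooses true disjuncts and witnesses. Consider a jump that opens frame $n$.

- If it is to a name of priority $p$, Lemma 2(b) supplies $s_n$ with $s_{n-1}\rhd_ps_n$ that preserves the invariant.
- If it is to a variable belonging to $n'$, put $s_n=s_{n'-1}$. The invariant holds by the definition of that variable's value.

Finite plays therefore end in true atoms. Along a branch, the signature changes only at calls, where it follows $\rhd_p$. By Lemma 2(c), every infinite call sequence is even. The case of a false formula is dual. $\square$

*Proof of Lemma 4.* By induction on frames, every free variable occurring in a frame belongs to that frame or to one of its ancestors. Hence frame $n+1$ can point only to $n$ or to an ancestor of $n$. No frame points to $0$, since no variable belongs to it.

Suppose that $b_0,\dots,b_i$ is a path from the root. The frames $b_1,\dots,b_i$ are live by construction. If $b_i+1$ is live, it cannot point to any of them, so it is a call and its parent is $b_i$. Otherwise $b_{i+1}$ points to $b_i+1$, and again its parent is $b_i$. Thus the $b_i$ form an infinite branch.

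It remains to find infinitely many calls on it. Call the first formula of a frame its *code*, and measure size ignoring types and integer expressions. The code of a frame that is not a call was an entry of the spine at the end of its parent frame. It is therefore a variable, or is smaller than the parent's code. If the parent's code is itself a variable, then the child's code is a variable whose type has smaller order, by Lemma 1. So no infinite path avoids calls. $\square$

*Proof of Theorem 3.* Let the players alternately choose integers, using two moves for each step of the call-sequence game. Only the choice of the player who owns the step, if any, has an effect. If the play ends, let $\pi(z,x)$ be a fixed even or odd element of $I$, according to the truth of the last atom. Otherwise let $\pi(z,x)$ be the limit superior of the priorities of the calls among the $b_i$. By Lemmas 3 and 4, the winning region is the set that the HES defines.

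Since frames are finite, it is decidable from $(z,x)$ whether frame $n$ exists. If it does, its pointer, its priority and $o(n)$ are computable. For $\xi<\alpha$, let $A_{n,\xi}$ be the set of $(z,x)$ for which frame $n$ exists, is live and has $o(n)=\xi$. Then
$$A_{n,\xi}=\{n\text{ exists and }o(n)=\xi\}\ \setminus\bigcup_{n'>n,\ \eta<\xi}\bigl(\{n'\text{ points to }n\}\cap A_{n',\eta}\bigr).$$
By effective transfinite recursion, $A_{n,\xi}$ is $\Pi^0_\xi$, uniformly in $n$ and $\xi$. Taking unions over $\xi<\alpha$, both "$n$ is a live frame" and "$n$ is a frame that is not live" are $\Sigma^0_\alpha$.

That $n$ is one of the $b_i$ is witnessed by a finite path and finitely many assertions of these two kinds. So this condition is $\Sigma^0_\alpha$ too. Now $\pi(z,x)\ge p$ holds exactly when the play ends with a value at least $p$, or there are arbitrarily late calls of priority at least $p$ among the $b_i$. This is $\Pi^0_{\alpha+1}$. Every step is effective in the HES, with its primitives given by programs. $\square$

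## C Proofs for Section 6

### C.1 Proof of Lemma 5

Fix an infinite decidable set of indices of machines that halt with every oracle. Call a number *eligible* for a finite sequence $y$ if it lies in that set, or if its machine halts within $|y|$ steps using only the oracle values in $y$. Let $\mathrm{en}(y)$ be the least eligible number that is not the value of $\mathrm{en}$ on a shorter nonempty prefix. Along an infinite sequence, each element of the jump eventually stays eligible and is passed over only finitely often. So $\mathrm{en}$ is as required.

(a) We use induction on $\gamma$. The weights along $C_\gamma(u)$ are distinct, and $\epsilon$ has the least one. Hence the first element is retained, as is the last one if it exists. Let $v$ be retained, and let $v'$ precede it. Since $v$ is lighter than every later element, $v'$ is lighter than all later elements if and only if it is lighter than those up to and including $v$. This proves the claim about initial segments at successors, and intersections preserve it. For finite $v$, the lists $C_{\delta+j}(v)$ are constant from $j=|v|$ on, since all their weights are then negative and increasing. This gives computability.

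(b) The step from $\delta+j'$ to $\delta+j'+1$ retains the first $j'+2$ elements, because their weights are negative and increasing while all others are nonnegative. Apply this for all $j'\ge j$.

(c) The position $\mathrm{pr}_{\gamma+1}(v)$ lies in $C_\gamma(\mathrm{pr}_\gamma(v))$. It is lighter than every later element of $C_\gamma(v)$, and hence than every later element of this initial segment.

(d) An infinite sequence of distinct integers that is bounded below has infinitely many elements smaller than all later ones. This gives infinitude at successors, and (b) gives it at limits.

The reductions are defined by effective recursion on $\gamma$, the case $\gamma=0$ being clear. Let $y=C_\gamma(x)$. To decide whether $n\in y'$, find $v\in C_{\gamma+1}(x)$ with $\mathrm{wt}_\gamma(v)>n$. All later values of $\mathrm{en}$ exceed $n$, so it suffices to inspect its values on the initial segments of $C_\gamma(v)$. Thus $C_{\gamma+1}(x)$ computes $y'$, and hence $x^{(\gamma+1)}$. At a limit, (a) gives
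$$C_{\delta+j}(x)=\bigcup_{v\in C_{\delta+\omega}(x)}C_{\delta+j}(v).$$
So $C_{\delta+\omega}(x)$ computes all the $x^{(\delta+j)}$ uniformly, and hence $x^{(\delta+\omega)}$.

(e) By (d), the condition $\pi(z,x)\ge p$ is equivalent to $\forall n\exists k.\,P_p(z,n,y{\upharpoonright}k)$ for a decidable $P_p$, where $y=C_\beta(x)$. Read $y$ with a counter $n$, initially $0$. At each prefix, increment the counter if a witness for its current value has appeared. The condition holds if and only if there are infinitely many increments. Let $c(z,v)$ be the largest $p$ whose counter is incremented at the prefix $C_\beta(v)$, or $\ell$ if there is none. $\square$

### C.2 Proof of Lemma 6

The case $\beta=0$ is the definition of $G_0$. Assume the lemma for $\delta$, and let $\beta=\delta+k$ with $1\le k\le\omega$. Write $\rho_j$ for $\mathrm{pr}_{\delta+j}$. Put $d(u)=k$ if $k$ is finite, and $d(u)=|C_\beta(u)|-1$ if $k=\omega$. This will be the number of handlers held at $u$.

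**Claim.** *Let $v\ne\epsilon$ and $r=d(\mathrm{pr}_\beta(v))$. Then $\rho_r(v)=\mathrm{pr}_\beta(v)$. For each $j<r$ there is a path*
$$w_0=\rho_j(v),\qquad w_{t+1}=\rho_{j+1}(w_t),\qquad w_n=\rho_{j+1}(v)$$
*with $n\ge0$, such that $j<d(w_t)$ for all $t\le n$, and $j<d(\mathrm{pr}_\beta(w_t))$ for all $t<n$.*

The path exists by Lemma 5(a,c), and the other assertions are trivial for finite $k$. Let $k=\omega$. The list $C_\beta(v)$ has $r+2$ elements, ends at $v$, and contains the first $r+2$ elements of its superset $C_{\delta+r}(v)$. So the two lists are equal, which proves the first assertion. For $j<r$, we have $|C_{\delta+j+1}(v)|\ge r+2\ge j+3$. Hence $|C_{\delta+j+1}(w_n)|\ge j+2$, and $|C_{\delta+j+1}(w_t)|\ge j+3$ for $t<n$. Lemma 5(b) gives $d(w_n)\ge j+1$ and $d(w_t)\ge j+2$ for $t<n$. This proves the claim.

We now define, by recursion on $|u|$, the spines $E_u$ together with elements $h_u^j$ (for $j<d(u)$) and $\kappa_u^j$ (for $j\le d(u)$) of $D_{\mathtt{int}\to O_{\delta+j}}$. Write $d=d(u)$.

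1. Let $E'_u$ be the spine that the lemma for $\delta$ assigns to the family $(\kappa^0_{u'})$. It involves only proper prefixes $u'$ of $u$.
2. Let $h_u^j=\kappa^j_{\rho_{j+1}(u)}$ if $u\ne\epsilon$ and $j<d(\mathrm{pr}_\beta(u))$. This element exists by the claim. Otherwise let $h_u^j=\mathit{Bot}$.
3. If $k$ is finite, let $E_u=(h_u^{d-1},\dots,h_u^0,E'_u)$ and $\kappa_u^d=\kappa_u$.
4. If $k=\omega$, let $E_u=(O_{\delta+d},G_{\delta+d},h_u^{d-1},\dots,h_u^0,E'_u)$ and $\kappa_u^d=\lambda v.\ \kappa_u\,v\,O_{\delta+d+1}\,G_{\delta+d+1}\,\mathit{Bot}$.
5. For $j=d-1,\dots,0$, let $\kappa_u^j=H_\delta\,O_{\delta+j}\,j\,u\,\kappa_u^{j+1}\,h_u^j$.

The spine $E_\epsilon$ is the value of $S_\beta$, and $E_u$ has the required dependence. Unfolding the generators and applying the lemma for $\delta$ gives
$$\begin{aligned}G_\beta\,u\,\kappa_u\,E_u&=G_{\delta+d}\,u\,\kappa_u^d\,h_u^{d-1}\cdots h_u^0\,E'_u\\&=G_\delta\,u\,\kappa_u^0\,E'_u\\&=Q_um.\ \kappa^0_{\rho_0(um)}\,(um)\,E'_{um}.\end{aligned}$$

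Fix $v=um$ and $r=d(\mathrm{pr}_\beta(v))$. For $j<r$, follow the path of the claim. At $w_t$ with $t<n$ the test in $H_\delta$ fails, so
$$\kappa^j_{w_t}\,v=h^j_{w_t}\,v=\kappa^j_{w_{t+1}}\,v .$$
At $w_n$ the test succeeds, and $\kappa^j_{w_n}=h_v^j$. Therefore
$$\kappa^j_{\rho_j(v)}\,v=\kappa^{j+1}_{\rho_{j+1}(v)}\,v\,h_v^j .$$
Applying this for $j=0,\dots,r-1$ yields
$$\kappa^0_{\rho_0(v)}\,v\,E'_v=\kappa^r_{\mathrm{pr}_\beta(v)}\,v\,h_v^{r-1}\cdots h_v^0\,E'_v=\kappa_{\mathrm{pr}_\beta(v)}\,v\,E_v .$$
For $k=\omega$, the last equality uses $d(v)=r+1$ and $h_v^r=\mathit{Bot}$. $\square$

### C.3 Proof of Theorem 4

*Correctness.* All names other than the $F_p$ have the lowest priority. By Bekić's principle, we may solve them first, as functions of the $F_p$. The names $H_\delta$ and $\mathit{Bot}_\delta$ then become constants, and there remains the system
$$F_p\,z\,u=_pG_\beta\,u\,(\lambda v.\,F_{c(z,v)}\,z\,v)\qquad(p\in I).$$
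The proof of Lemma 2 applies to this system unchanged.

Suppose that $\mathit{Main}\,z$ is true. We choose signatures $s_u$ by recursion on $|u|$, put
$$\kappa_u=\lambda v.\ \theta_{s_u}(F_{c(z,v)})\,z\,v,$$
and take the spines $E_u$ from Lemma 6. This is legitimate, because $E_u$ is determined before $s_u$ is chosen.

Call $u$ *good* if $G_\beta\,u\,\kappa_u\,E_u$ is true. By Lemma 2(a,b), we can choose $s_\epsilon$ so that $\epsilon$ is good. Let $v\ne\epsilon$. If $\kappa_{\mathrm{pr}_\beta(v)}\,v\,E_v$ is true, Lemma 2(b) lets us choose $s_v$ so that $v$ is good and
$$s_{\mathrm{pr}_\beta(v)}\rhd_{c(z,v)}s_v.\tag{$*$}$$
Otherwise choose $s_v$ arbitrarily.

By Lemma 6, from a good position Proponent can force the next position to be good and to satisfy $(*)$. Let $x$ be a resulting play. Consecutive elements of $C_\beta(x)$ are related by $\mathrm{pr}_\beta$. By Lemma 2(c) and Lemma 5(e), $\pi(z,x)$ is even. If $\mathit{Main}\,z$ is false, the dual half of Lemma 2 gives Opponent a winning strategy in the same way.

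*Order.* Write $\beta=\delta+k$ with $k$ finite. The names $F_p$ and $K$ have order $1+\beta=\alpha$. For $\delta'<\delta$, the names $H_{\delta'}$ and $\mathit{Bot}_{\delta'}$ have order $\delta'+\omega\le\alpha$.

The names $H_\delta$ and $\mathit{Bot}_\delta$ are used only at the types $O_{\delta+j}$ with $j<k$. Replace them by copies specialized to those types. The copies of $\mathit{Bot}_\delta$ have order below $\alpha$. The $j$-th copy of $H_\delta$ has order $1+\delta+j+2$, which is at most $\alpha$ unless $j=k-1$. In that copy, the parameter $\kappa$ always receives $K\,z$. Replace this parameter by the integer $z$, and put $K\,z$ in the body. The order then drops to $\alpha$.

These specializations preserve the solution. Indeed, $H_\delta$ passes $a,j,u,\kappa,h$ unchanged to itself, so its fixpoint is computed separately for each value of those parameters. The same holds for $\mathit{Bot}_\delta$. Solving the auxiliary equations first thus produces the same system for the $F_p$ as before.

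Finally, for $\beta=\omega$, moving the type parameter of $F_p$ and $K$ in front of their integer parameters makes the HES prenex. $\square$

### C.4 Proof of Corollary 1

The class $\Pi^0_{\alpha+1}$ has a universal set. Given indices for sets $A_p$, take $\pi$ to be the largest $p$ with $(z,x)\in A_p$, or $\min I$ if there is none. This shows that $\mathcal G(\alpha,I)$ has a universal set. It is also closed under computable preimages, so by diagonalization it is not closed under complement.

The games are determined by Theorem 4. Exchanging the players, with a dummy first move, shows that the complement of a set in $\mathcal G(\alpha,I)$ lies in the class obtained by shifting $I$ by one in either direction.

(a) The interval $I'$ contains $I$ and such a shift of $I$.

(b) Boolean combinations of $\Pi^0_{\alpha+1}$ sets are $\Pi^0_{\alpha'+1}$, which gives the inclusion. The left side is closed under complement, and the right side is not.

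(c) Take $A\in\mathcal G(\omega,\{1,2\})$ whose complement is outside that class. By Theorem 1, a prenex HES with two priorities defines $A$. Suppose that $A$ reduces to simply typed validity. By Theorem 3, it is then the winning region of a game whose payoff is arithmetical for each $z$, with an index computable from $z$. Both this payoff and its complement are $\Pi^0_{\omega+1}$. Exchanging the players puts the complement of $A$ in $\mathcal G(\omega,\{1,2\})$, a contradiction. $\square$

## D Proofs for Section 7

*Proof of Theorem 5.* (a) Frames are still finite, so the game can be coded as in the proof of Theorem 3. The tree of frames is computable from the play. The winning condition says that every branch has an arithmetical property, so it is $\Pi^1_1$.

Conversely, let $W$ be $\Pi^1_1$. Take Kleene's normal form, and code its function witness as $0^{y_0}10^{y_1}1\cdots$. This gives a decidable $P$ such that
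$$(z,x)\notin W\iff\exists y\in\{0,1\}^\omega.\ P(z,x{\upharpoonright}n,y{\upharpoonright}n)\text{ for infinitely many }n .$$
If $|v|$ has binary expansion $1w$, let $r(z,v)=1$ exactly when $P(z,v{\upharpoonright}|w|,w)$ holds. Put $r(z,\epsilon)=0$, and consider the HES of Section 7.

View plays as head reductions, and label each occurrence of $N$ with the call whose body supplied it. For a call $c$, let $\mathcal N_c$ be the least set of terms that contains $N$ with label $c$ and is closed under
$$s\mapsto\mathit{Out}\,(\mathit{In}\,s)\qquad\text{and}\qquad s\mapsto\mathit{In}\,s\ R(T)\ f_0 .$$

**Claim.** *For $s\in\mathcal N_c$, the term $s\,m\,k$ reduces without choices to $k\,(\mathit{In}\,s')$ with $s'\in\mathcal N_{c'}$. Apart from calls of $\mathit{In}$ and $\mathit{Out}$, the reduction makes one call of $N$, originating from $c$. If $m\ne0$, it also makes one call of $N'$, originating from that call of $N$. The last of these one or two calls is $c'$.*

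For $s=N$ this follows from the equations. The term $\mathit{Out}\,(\mathit{In}\,s)$ reduces to $\mathit{In}\,s\,R(T)\,f_0$. By the induction hypothesis,
$$\begin{aligned}\mathit{In}\,s\,R(T)\,f_0\,m\,k\ &\to^*\ s\,m\,\bigl(\lambda t.\,(\lambda s''.\,k\,(\mathit{In}\,s''))\,(t\,R(T)\,f_0)\bigr)\\ &\to^*\ k\,\bigl(\mathit{In}\,(\mathit{In}\,s'\,R(T)\,f_0)\bigr),\end{aligned}$$
and $\mathit{In}\,s'\,R(T)\,f_0\in\mathcal N_{c'}$. This proves the claim.

Let $c_0$ be the call of $\mathit{Main}$. By induction, round $n\ge1$ consists of one move, followed by a forced reduction of the table entry in $\mathcal N_{c_{\lfloor n/2\rfloor}}$. The round then stores an element of $\mathcal N_{c_n}$ at index $n$, where $c_n$ is the call $c'$ of the claim. Every play is therefore infinite, and its only choices are the moves of a sequence $x$.

Calls of $\mathit{In}$ and $\mathit{Out}$ lie on no infinite call sequence, because $\mathit{Out}$ mentions only $\mathit{In}$, and $\mathit{In}$ mentions no name. The calls of $\mathit{Run}$ form one even call sequence. The remaining infinite call sequences correspond to the sequences $y\in\{0,1\}^\omega$: the one for $y$ passes through the rounds with binary expansions $1(y{\upharpoonright}n)$. It is odd exactly when $P(z,x{\upharpoonright}n,y{\upharpoonright}n)$ holds infinitely often. Hence Proponent wins the play if and only if $(z,x)\in W$.

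(b) Having a winning strategy for a $\Pi^1_1$ payoff is a $\Sigma^1_2$ condition. Conversely, a $\Sigma^1_2$ set $\{z\mid\exists x.\,(z,x)\in W\}$, with $W$ in $\Pi^1_1$, is the winning region of the game in which Proponent plays $x$ and Opponent's moves are ignored. Now apply (a).

(c) By (a), all call-sequence games are determined if and only if all lightface $\Pi^1_1$ games are. The theorems of Martin [18] and Harrington [12] state that the latter holds if and only if $0^\#$ exists. $\square$
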